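# Leader observers with network-independent noise gain under heterogeneous time-varying communication delays in digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how noise propagates through distributed observers of a linear leader on a fixed, leader-rooted digraph whose bounded time-varying delays are measured by the receivers. If the leader is a chain of $m$ integrators, the usual delay compensation amplifies a bias on one link by a factor of order $N^{m-1}$ along a path of $N$ followers. First, for every leader without eigenvalues in the open right half-plane, a finite-dimensional, fully distributed linear observer is designed. It converges exponentially without noise, and its peak gain from noise on the leader's links is bounded independently of $N$, the graph and the delays. Second, for an integrator chain on a path with delay bound $h$, the best gain compatible with forgetting the leader's measurement noise after time $\kappa hN$ is determined. Its infimum over all causal observers is the Chebyshev value $\mathsf T_{m-1}\big(\frac{\kappa+1}{\kappa-1}\big)$, and the proposed observer comes arbitrarily close to it. Third, for identical stable time-invariant relays on a path, bounded gain is shown to require at least as many signals per link as the multiplicity of any imaginary eigenvalue. If such an eigenvalue is defective, it also requires that the messages do *not* reach consensus.

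## 1. Introduction

In a large multi-agent system (MAS), most followers learn about the leader only through other followers. The information arrives late, and errors made near the leader are passed on to everyone downstream.

When packets carry timestamps, the lateness can be compensated. In the observer of Jiang, Liu and Charalambous (2021), a follower multiplies an estimate of age $\tau$ by $e^{A\tau}$ and averages over its neighbors; see also Lu and Liu (2017). This handles heterogeneous time-varying communication delays without global information whenever $A$ has no eigenvalue with positive real part. It also separates these delays from the input delays, which each follower then treats locally.

The *design* of this observer scales to any network. Its *accuracy* does not, because the factors $e^{A\tau}$ multiply along a path. For a double-integrator leader, a velocity bias on the first link becomes a position error proportional to the depth of the follower. This paper asks whether that growth is the unavoidable cost of compensating delays one link at a time.

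Related limitations are known for vehicle strings and high-order consensus (Seiler, Pant and Hedrick, 2004; Tegling, Bamieh and Sandberg, 2022). Farnam and Sarlette (2018) rule out string stability for a very general class of homogeneous discrete-time controllers with relative measurements and disturbances on all vehicles. The closest positive result is the serial consensus of Hansson and Tegling (2023, 2025a), which has graph-independent transient bounds without delays. With distinct multiples of one Laplacian, its solutions are combinations of time-scaled first-order consensus solutions, and the same mechanism is used below. Their later compositional design (2025b) admits time-varying delays in the outermost factor only, and proves convergence in that case. These works use relative measurements, whereas here, as in Jiang et al. (2021), messages carry absolute values.

The idea is not to predict on the links at all. Several copies of the leader's signal are relayed with lags in fixed ratios, and each follower extrapolates to zero lag. This is Richardson extrapolation (Richardson and Gaunt, 1927), with the Chebyshev nodes familiar from optimal polynomial prediction (Hoel and Levine, 1964). The obstacle is that time-varying delays destroy the fixed ratios. The main contributions are as follows.

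- A finite-dimensional *positive* filter makes any bounded, measured delay act as a fixed lag on polynomials of a given degree (Lemma 1). It needs no buffer, integral term or bound on the delay rate.
- The resulting observer has a network-independent gain from the leader's links on every fixed leader-rooted digraph (Theorem 1 and Corollary 1).
- For integrator chains on a path, its trade-off between gain and speed cannot be improved by any causal observer, even a nonlinear one that knows $N$ (Theorem 2).
- For identical stable time-invariant relays, the spectral assumption on $A$ and the disagreement between messages are necessary. For polynomial leaders, so is the number of signals used (Theorem 3).

## 2. Preliminaries and problem formulation

**Notation.** Let $\mathbf I_a^b=\{a,\dots,b\}$, let $\mathrm i$ be the imaginary unit and let $\rho(\cdot)$ be the spectral radius. The symbol $|\cdot|$ is the modulus of a scalar or the largest modulus of the entries of a vector. For $f$ analytic at $0$ and $D=\mathrm d/\mathrm dt$, the operator $f(D)$ acts on polynomials through its Taylor series. With $\mathsf T_{m-1}$ the Chebyshev polynomial of degree $m-1$, set

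$$\gamma_m(\kappa)=\mathsf T_{m-1}\Big(\frac{\kappa+1}{\kappa-1}\Big),\qquad \kappa>1,\ m\ge2 .$$

This function decreases continuously from $\infty$ to $1$.

**Graph theory.** The leader is node $0$ and the followers are $i\in\mathbf I_1^N$. The weight $a_{ij}$ is positive if $i$ receives from $j$, and zero otherwise. Put $p_{ij}=a_{ij}/\sum_{l=0}^Na_{il}$ and $P=[p_{ij}]_{i,j\ge1}$. Sums over $j$ run over the in-neighbors of $i$, including the leader. *The path* is $0\to1\to\dots\to N$ with unit weights.

**System model.** The agents obey

$$\dot x_0=Ax_0,\qquad \dot x_i=Ax_i+Bu_i(t-\tau_{u_i}(t))+\varpi_i,\qquad x_i\in\mathbb R^n. \tag{1}$$

Agent $j$ broadcasts a message $\psi_j$, and follower $i$ receives

$$r_{ij}(t)=\psi_j(t-\tau_{ij}(t))+d_{ij}(t), \tag{2}$$

where $d_{ij}$ is noise. Noises and initial histories are bounded Borel functions.

**Assumption 1.** The graph is fixed, and every follower can be reached from the leader. Hence $\rho(P)<1$.

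**Assumption 2.** Each $\tau_{ij}$ is a Borel function with values in $[0,h_{ij}]$, where $h_{ij}>0$. Follower $i$ knows $h_{ij}$ and the current value $\tau_{ij}(t)$. Write $\bar h=\max h_{ij}$.

**Assumption 3.** No eigenvalue of $A$ has positive real part.

Assumption 2 allows sampling, bounded runs of lost packets and reordering.

In this notation, the observer of Jiang et al. (2021) has $\psi_0=x_0$, $\psi_i=\xi_i$ and

$$\dot\xi_i=A\xi_i+\epsilon\sum_ja_{ij}\big(e^{A\tau_{ij}}r_{ij}-\xi_i\big). \tag{3}$$

Let $A$ be a nilpotent Jordan block of size $m$. On the path with constant delay $h$, a constant bias $d$ on the first link gives

$$\xi_N-x_0\ \to\ \big[(I-A/\epsilon)^{-1}e^{Ah}\big]^Nd . \tag{4}$$

The upper right entry of this matrix is asymptotic to $[N(h+1/\epsilon)]^{m-1}/(m-1)!$. No choice of $\epsilon$ removes the growth.

**Problem 1.** The objectives are:

- I: to design a fully distributed observer that converges without noise and whose gain from noise on the leader's links is bounded independently of the network;
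- II: to find the smallest gain compatible with a prescribed speed;
- III: to identify what such an observer must transmit.

## 3. Observer design

### 3.1 A positive filter that removes delay variation

Normalize the delay to $\sigma(t)\in[0,1]$, and consider the filter with input $r$ and output $z_1$ given by

$$\theta_l\dot z_l=v-z_l,\qquad v=\frac{r+\sum_lb_l(\sigma)z_l}{1+\sum_lb_l(\sigma)},\qquad l\in\mathbf I_1^{m-1}. \tag{5}$$

**Lemma 1.** *Let $m\ge2$ and $\eta>0$. There exist $\theta_l>0$, polynomials $b_l$ that are positive on $[0,1]$, functions $f_l$ analytic at $0$ with $f_l(0)=1$, and $\beta_0>0$, such that the following hold for every Borel function $\sigma$ with values in $[0,1]$.*

*(i) If $r(t)=\varphi(t-\sigma(t))$ for a polynomial $\varphi$ of degree less than $m$, then $z_l=f_l(D)\varphi$ solves (5).*

*(ii) For each $\beta\in[0,\beta_0]$ there are constants $\zeta_l\ge1$, with $\zeta_1\le e^{(1+\eta)\beta}$, such that $z_l=\zeta_le^{-\beta t}$ and $r=e^{-\beta(t-\sigma(t))}$ satisfy $\theta_l\dot z_l\ge v-z_l$.*

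**Proof.** See Appendix A. ∎

By (i), the steady-state output does not depend on $\sigma(\cdot)$. Since $v$ is a convex combination, the filter never amplifies a bounded signal. Part (ii) says that its lag is only slightly larger than the delay bound.

### 3.2 Observer for one mode

Consider a scalar leader signal $y(t)=e^{\mathrm i\omega t}\varphi(t)$ with $\deg\varphi<m$.

**Algorithm 1** (parameter design).

1. Input: $m\ge2$, $\kappa>1$ and $\gamma>\gamma_m(\kappa)$.
2. Choose $\kappa'\in(1,\kappa)$ with $\gamma_m(\kappa')\le\gamma$.
3. For $k\in\mathbf I_1^m$, set
$$\lambda_k=\frac{\kappa'+1}2-\frac{\kappa'-1}2\cos\frac{(k-1)\pi}{m-1},\qquad c_k=\prod_{l\ne k}\frac{\lambda_l}{\lambda_l-\lambda_k}.$$
4. Take $\theta_l,b_l,\beta_0$ from Lemma 1 with $\eta=\kappa/\kappa'-1$.

The $c_k$ are the Lagrange weights for evaluation at $0$, and $c_k$ has sign $(-1)^{k-1}$. The polynomial $\mathsf T_{m-1}\big(\frac{\kappa'+1-2\lambda}{\kappa'-1}\big)$ equals $(-1)^{k-1}$ at $\lambda=\lambda_k$. Therefore

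$$\sum_kc_k=1,\qquad\sum_kc_k\lambda_k^q=0\quad(1\le q<m),\qquad\sum_k|c_k|=\gamma_m(\kappa')\le\gamma. \tag{6}$$

A message has $m$ components, called *lanes*, and the leader sends $\psi_0^k=y$ in each. On link $(j,i)$, lane $k$ uses the filter (5) with time unit $\lambda_kh_{ij}$:

$$
\begin{aligned}
\dot z_{ij}^{kl}&=\mathrm i\omega z_{ij}^{kl}+\frac{v_{ij}^k-z_{ij}^{kl}}{\lambda_kh_{ij}\theta_l},\\
v_{ij}^k&=\frac{e^{\mathrm i\omega\tau_{ij}}r_{ij}^k+\sum_lb_l(\sigma_{ij}^k)z_{ij}^{kl}}{1+\sum_lb_l(\sigma_{ij}^k)},\qquad\sigma_{ij}^k=\frac{\tau_{ij}(t)}{\lambda_kh_{ij}},\\
\psi_i^k&=\sum_jp_{ij}z_{ij}^{k1},\qquad\hat y_i=\sum_kc_k\psi_i^k .
\end{aligned}\tag{7}
$$

Only the rotation $e^{\mathrm i\omega\tau}$ is compensated as in (3). The estimate $\hat y_i$ is used locally and is never forwarded.

## 4. Stability analysis

By linearity, write $\hat y_i-y=e_i^0+e_i^d$. Here $e_i^0$ is the error without noise, and $e_i^d$ is the response to noise with $y=0$ and zero initial data. Call $\beta\in[0,\beta_0/(\kappa\bar h)]$ *admissible* if

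$$\rho\big([p_{ij}e^{\beta\kappa h_{ij}}]_{i,j\ge1}\big)<1.$$

By Assumption 1, all sufficiently small $\beta\ge0$ are admissible.

**Theorem 1.** *Under Assumptions 1–2, consider (7) with the parameters of Algorithm 1, and let $\beta$ be admissible.*

*(a) $|e_i^0(t)|\le Ce^{-\beta t}$. The constant $C$ is at most a network-dependent multiple of the size of the initial data and of the coefficients of $\varphi$, uniformly over the delay functions.*

*(b) If $|d_{ij}(t)|\le\Delta_{ij}e^{-\beta(t-\tau_{ij}(t))}$ for $t\ge0$, then $|e_i^d(t)|\le\gamma U_ie^{-\beta t}$, where*

$$U_0=0,\qquad U_i=\sum_jp_{ij}e^{\beta\kappa h_{ij}}(U_j+\Delta_{ij}). \tag{8}$$

*In particular, if only the leader's links are noisy and $|d_{i0}|\le\Delta$, then*

$$|e_i^d(t)|\le\gamma\Delta\qquad\text{for all } i \text{ and all } t\ge0. \tag{9}$$

**Proof.** Multiplying all signals by $e^{-\mathrm i\omega t}$ reduces the problem to $\omega=0$ and preserves moduli.

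*Step 1: an exact solution.* Consider

$$\Phi_0(s)=1,\qquad\Phi_i(s)=\sum_jp_{ij}f_1(h_{ij}s)\Phi_j(s).$$

Since $f_1(0)=1$ and $I-P$ is invertible, this system has a unique solution analytic near $0$, and $\Phi_i(0)=1$. By Lemma 1(i), rescaled in time, the polynomials

$$\psi_i^k=\Phi_i(\lambda_kD)\varphi,\qquad z_{ij}^{kl}=f_l(\lambda_kh_{ij}D)\,\Phi_j(\lambda_kD)\varphi \tag{10}$$

solve (7) without noise, whatever the delay functions. By (6), $\sum_kc_k\Phi_i(\lambda_ks)=1+O(s^m)$. Hence $\hat y_i=\varphi$ along (10).

*Step 2: comparison.* The deviation from (10) satisfies (7) with $y=0$. By variation of constants, it solves $z=\mathcal Kz+z^\circ$. Here $\mathcal K$ is a Volterra operator with bounded nonnegative coefficients, and $z^\circ$ depends linearly, with nonnegative coefficients, on the initial data and the noise. The series $\sum_\ell\mathcal K^\ell$ converges on compact intervals. The solution is therefore unique, and its modulus is bounded by any supersolution whose data dominate the moduli of the given data.

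Since $\beta$ is admissible, (8) has a unique solution, which is nonnegative. Apply Lemma 1(ii) with the normalized rate $\beta\lambda_kh_{ij}\le\beta_0$, call the resulting constants $\zeta_{ij}^{kl}$, and put

$$\bar z_{ij}^{kl}(t)=(U_j+\Delta_{ij})\,\zeta_{ij}^{kl}e^{-\beta t}.$$

Because $(1+\eta)\lambda_k\le\kappa$, we have $\zeta_{ij}^{k1}\le e^{\beta\kappa h_{ij}}$. Thus (8) gives

$$\sum_jp_{ij}\bar z_{ij}^{k1}(t)\le U_ie^{-\beta t}.$$

Use $U_je^{-\beta t}$ as the history of the messages. The input of link $(j,i)$, noise included, is then at most $(U_j+\Delta_{ij})e^{-\beta(t-\tau_{ij})}$. By Lemma 1(ii), $\bar z$ is a supersolution.

*Step 3: conclusion.* With zero initial data, Step 2 gives $|\psi_i^k(t)|\le U_ie^{-\beta t}$, and (6) yields (b).

For (a), take every $\Delta_{ij}$ equal to the largest initial deviation from (10), histories included. Then $U_i\ge\Delta_{ij}$ for $i\ge1$ and $\zeta_{ij}^{kl}\ge1$, so the same supersolution dominates the initial deviation.

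Finally, let $\beta=0$, $\Delta_{i0}=\Delta$ and $\Delta_{ij}=0$ for $j\ge1$. Then $U_i=\Delta$ for $i\ge1$ solves (8), which gives (9). ∎

**Remark 1.** If every link has noise bounded by $\Delta$, then (8) with $\beta=0$ gives $U_i=\bar n_i\Delta$. Here $\bar n_i$ is the mean number of steps from $i$ to $0$ of the random walk with transition probabilities $p_{ij}$. On the path, the error is at most $\gamma N\Delta$. In contrast, summing (4) over the links gives order $N^m$ for (3).

The full state is recovered as follows. For each Jordan block of $A$ with eigenvalue $\mathrm i\omega$, $\omega\ge0$, run (7) on the first Jordan coordinate of $x_0$, chosen real when $\omega=0$. For a block of size one, use the filter for $m=2$ with a single lane, $\lambda_1=c_1=1$; the proof above is unchanged. A message then contains $n_c\le n$ real numbers, where $n_c$ counts the imaginary eigenvalues of $A$ with multiplicity.

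Stack the real and imaginary parts of these coordinates as $\mathsf Cx_0$, and their estimates as $\hat Y_i$. No eigenvector for an imaginary eigenvalue lies in $\ker\mathsf C$, so $(\mathsf C,A)$ is detectable under Assumption 3. Choose $L$ with $A-L\mathsf C$ Hurwitz, and set

$$\dot\xi_i=A\xi_i+L(\hat Y_i-\mathsf C\xi_i),\qquad u_i=K(x_i-\xi_i). \tag{11}$$

**Corollary 1.** *Let Assumptions 1–3 hold, and use the same $\kappa,\gamma$ for all blocks, with $\gamma$ large enough for Algorithm 1 to apply to each. Without noise, $\xi_i-x_0\to0$ exponentially. If only the leader's links are noisy, with bound $\Delta$, then*

$$\limsup_{t\to\infty}|\xi_i-x_0|\le c_A\gamma\Delta,\qquad c_A=\int_0^\infty\|e^{(A-L\mathsf C)t}L\|_\infty\,\mathrm dt .$$

*Suppose also that $\dot x=Ax+BKx(t-\tau_{u_i}(t))+\varpi$ is input-to-state stable with asymptotic gain $g_K$ for all followers. Then*

$$\limsup_{t\to\infty}|x_i-x_0|\le g_K\Big(\sup_t|\varpi_i(t)|+\|BK\|_\infty\,c_A\gamma\Delta\Big).$$

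*These bounds do not depend on $N$, the graph or the communication delays.*

**Proof.** The error $\tilde\xi_i=\xi_i-x_0$ obeys $\dot{\tilde\xi}_i=(A-L\mathsf C)\tilde\xi_i+L(\hat Y_i-\mathsf Cx_0)$, so Theorem 1 gives the claims about $\xi_i$. The error $x_i-x_0$ obeys the stated delay system with $\varpi=\varpi_i-BK\tilde\xi_i(t-\tau_{u_i})$. ∎

The hypothesis on $K$ is the single-agent property that the linear matrix inequalities of Jiang et al. (2021, Lemma 2) are designed to certify.

**Remark 2.** The bounds $h_{ij}$ need not be known for Corollary 1. A receiver can start from any positive guess and double it whenever a measured delay exceeds it. For bounded delays this happens finitely often, and Theorem 1 applies after the last change.

## 5. Gain size analysis

### 5.1 The optimal trade-off between gain and speed

Let $A$ be a nilpotent Jordan block of size $m\ge2$, and let $y$ be the first coordinate of $x_0$. Consider the path with $h_{ij}=h$. The links are noiseless, but the leader only measures $x_0+\nu$, from time $-h$ on. Set $\nu=0$ before that time.

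In this subsection, an *observer* is any deterministic rule, with fixed initial data, by which the agents compute messages and estimates causally from what they receive. It may be nonlinear and time-varying, may depend on $i$ and $N$, and may send messages of any size.

Call $(\gamma,\kappa)$ *achievable* if there are $C,\beta>0$, and for each $N$ an observer and constants $C_N,\beta_N>0$, such that

$$
\begin{aligned}
|\hat y_N(t)-y(t)|\le{}&\gamma\sup_{0\le a\le\kappa hN}|\nu(t-a)|+C\sup_{a>\kappa hN}e^{-\beta a}|\nu(t-a)|\\
&+C_Ne^{-\beta_Nt}|x_0(0)|
\end{aligned}\tag{12}
$$

for all delays allowed by Assumption 2, all $x_0(0)$, all $\nu$ and all $t\ge0$. In words, the gain is $\gamma$, and noise is forgotten after $\kappa$ times the worst-case transit time.

**Theorem 2.** *For every $\kappa>1$, the infimum of all $\gamma$ for which $(\gamma,\kappa)$ is achievable equals $\gamma_m(\kappa)$. Every larger $\gamma$ is achieved by (7), with parameters independent of $i$ and $N$.*

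**Proof.** *Lower bound.* Let all delays equal $h$, and let $Q(\lambda)=\mathsf T_{m-1}\big(\frac{\kappa+1-2\lambda}{\kappa-1}\big)$. Fix $t_1>\kappa hN$ and take

$$y(t)=Q\Big(\frac{t_1-t}{hN}\Big),\qquad x_0=(y,\dot y,\dots,y^{(m-1)})^T.$$

Let $\nu=-x_0$ on $[-h,t_1-hN]$ and $\nu=0$ elsewhere.

The value $\hat y_N(t_1)$ depends only on the leader's measurements up to time $t_1-hN$, and these vanish. It therefore equals its value in the run with $x_0=\nu=0$, which is $0$ by (12). So the left side of (12) at $t_1$ is $Q(0)=\gamma_m(\kappa)$.

On $[1,\kappa]$ we have $|Q|\le1$, and each time derivative of $y$ contributes a factor $1/(hN)$. The first supremum in (12) is thus at most $1$ for large $N$. Also, $|\nu(t_1-a)|\le C'(1+a)^{m-1}$ with $C'$ independent of $N$ and $t_1$, and $|x_0(0)|=O(t_1^{m-1})$. Letting $t_1\to\infty$ and then $N\to\infty$ gives $\gamma_m(\kappa)\le\gamma$.

*Upper bound.* Given $\gamma>\gamma_m(\kappa)$, choose $\kappa_1\in(1,\kappa)$ with $\gamma>\gamma_m(\kappa_1)$. Use (7), designed for $(\gamma,\kappa_1)$, with zero initial data. The noise enters as $d_{10}^k(t)=\nu_1(t-\tau_{10}(t))$, where $\nu_1$ is the first component of $\nu$. Since $P$ is nilpotent, $\beta_1=\beta_0/(\kappa_1h)$ is admissible for every $N$. Theorem 1(a) gives the last term of (12).

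Fix $t$, discard $\nu$ after $t$ by causality, and split the rest at time $t-\kappa hN$. By (9), the recent part contributes at most the first term of (12). For the older part, apply Theorem 1(b) with

$$\Delta_{10}=\sup_{s<t-\kappa hN}e^{\beta_1s}|\nu(s)|,\qquad U_N=e^{\beta_1\kappa_1hN}\Delta_{10}.$$

Its contribution is at most

$$\gamma\sup_{a>\kappa hN}e^{-\beta_1(a-\kappa_1hN)}|\nu(t-a)|\le\gamma\sup_{a>\kappa hN}e^{-\beta_1(1-\kappa_1/\kappa)a}|\nu(t-a)|. \qquad∎$$

For a ramp leader, the optimal gain is therefore $(\kappa+1)/(\kappa-1)$. Knowing one's depth in the network does not improve it.

### 5.2 What must be transmitted

Now let $A$ be arbitrary, and let all delays on the path equal $h>0$. A *time-invariant relay* with $M$ signals consists of transfer matrices $E,F_0,R$ that do not depend on $i$ or $N$:

$$\psi_0=E(s)x_0,\qquad\psi_i=F_0(s)r_{i,i-1}\in\mathbb R^M,\qquad\xi_i=R(s)r_{i,i-1}.$$

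They represent causal, exponentially stable systems, and are bounded and analytic in some half-plane $\operatorname{Re}s>-\varepsilon$. Their order is unrestricted.

The relay is *exact* if, without noise, $\xi_N-x_0\to0$ for every $N$ and every leader trajectory. Put

$$F=e^{-hs}F_0,\qquad H_N=RF^{N-1},\qquad G_N=e^{-hs}H_NE,\qquad\Gamma_N=\|H_N\|_{H_\infty}.$$

Thus $H_N$ maps noise on the first link to $\xi_N$. Sinusoidal noise shows that its peak gain, in the Euclidean norm, is at least $\Gamma_N/\sqrt2$.

**Theorem 3.** *Consider an exact time-invariant relay and an eigenvalue $s_0$ of $A$.*

*(a) If $\operatorname{Re}s_0>0$, then $\Gamma_N\ge e^{Nh\operatorname{Re}s_0}/\|E\|_{H_\infty}$.*

*(b) If $s_0$ is imaginary with algebraic multiplicity $\bar m>M$, then $\limsup_N\Gamma_N^{1/N}>1$.*

*(c) If $s_0$ is imaginary with a Jordan block of size $m$, and $\psi_2-\psi_1\to0$ for every noise-free leader trajectory, then $\limsup_N\Gamma_N/N^{m-1}>0$.*

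**Proof.** See Appendix B. ∎

**Remark 3.** With constant delays on the path, (7) and (11) form an exact relay with $M=n_c$ and bounded $\Gamma_N$. So by (a), Assumption 3 is necessary and sufficient for the existence of such a relay. By (b), $n_c$ is the minimal number of signals when $0$ is the only imaginary eigenvalue. The case $M=1$, $\bar m=2$ of (b) corresponds to the classical obstruction of Seiler et al. (2004). By (c), the growth in (4) is not a defect of the particular observer (3). It affects every exact time-invariant relay whose messages reach consensus.

## 6. Example

Take a double-integrator leader with position $y$. For $m=2$, $\kappa=3.5$, $\kappa'=2$ and $\gamma=3$, observer (7) with the filter of Appendix A is

$$\dot z_{ij}^k=\frac{r_{ij}^k-z_{ij}^k}{1.5\,k\,h_{ij}-\tau_{ij}(t)},\qquad\psi_i^k=\sum_jp_{ij}z_{ij}^k,\qquad\hat y_i=2\psi_i^1-\psi_i^2 .$$

On the path with $h_{ij}=h$ and $y=t$, substitution shows that $\psi_i^k=t-1.5\,khi$ is a solution for all delay functions. Hence $\hat y_i=t$, although the messages of different followers never agree.

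Let $h=1$, and let the noise on the first link have amplitude $0.01$. The table compares the asymptotic position errors given by (4) and (9). Both observers send two numbers per link.

| $N$ | 10 | 100 | 1000 |
|---|---|---|---|
| Observer (3), $\epsilon=0.3$, constant delay and velocity bias | 0.43 | 4.33 | 43.3 |
| Observer (7), any delay functions and any such noise | ≤ 0.03 | ≤ 0.03 | ≤ 0.03 |

## 7. Conclusions and future directions

Bounded, measured communication delays need not make a leader observer more sensitive to noise on the leader's links as the network grows. Relaying lagged signals through positive filters and extrapolating locally gives a network-independent gain under Assumptions 1–3. For integrator chains on a path, it also gives the optimal trade-off between gain and speed.

The construction uses a fixed graph and exact timestamps. The transient due to initial data still depends on the network, and the decay rate guaranteed by Lemma 1 may be small for $m\ge3$. Switching graphs, timestamp errors and the minimal number of signals for leaders with nonzero frequencies are left for future work.

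## Appendix A. Proof of Lemma 1

*Choice of the weights.* For positive $w_l,\theta_l$, define

$$g(s)=1+\sum_lw_l\frac{\theta_ls}{1+\theta_ls},\qquad\mu_0=-1,\qquad\mu_q=\sum_lw_l\theta_l^q\quad(q\ge1).$$

Then $g(s)=-\sum_{q\ge0}\mu_q(-s)^q$. We seek $b_l(\sigma)$ with

$$e^{-\sigma s}g(s)=1+\sum_lb_l(\sigma)\frac{\theta_ls}{1+\theta_ls}+O(s^m). \tag{A.1}$$

Write $b_l=w_l(1+\delta_l)$. Comparing coefficients shows that (A.1) is equivalent to

$$\sum_lw_l\theta_l^q\,\delta_l=\sum_{j=1}^q\frac{\sigma^j}{j!}\,\mu_{q-j},\qquad q\in\mathbf I_1^{m-1}. \tag{A.2}$$

Fix $\theta_1=\eta/3$ and $w_1\theta_1=1+\eta/3$. For a large parameter $\Lambda$, take

$$\theta_l=\theta_1\Lambda^{2(l-1)},\qquad w_l=w_1\Lambda^{1-l^2}.$$

Then

$$w_l\theta_l^q=w_1\theta_1^q\,\Lambda^{(q-1)^2-(l-q)^2},\qquad\mu_q=O\big(\Lambda^{(q-1)^2}\big)\quad(q\ge1).$$

Divide equation $q$ of (A.2) by $w_1\theta_1^q\Lambda^{(q-1)^2}$. The coefficient matrix becomes $[\Lambda^{-(l-q)^2}]$, which tends to the identity as $\Lambda\to\infty$. The right side equals $-\sigma/(1+\eta/3)$ for $q=1$, and is $O(\Lambda^{(q-2)^2-(q-1)^2})$ for $q\ge2$. Hence, uniformly in $\sigma\in[0,1]$,

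$$\delta_1\to-\frac{\sigma}{1+\eta/3}>-1,\qquad\delta_l\to0\quad(l\ge2).$$

Moreover, $\mu_1\to1+\eta/3$. Fix $\Lambda$ so large that every $b_l$ is positive on $[0,1]$ and $\mu_1+\theta_1<1+\eta$. The $b_l$ are polynomials, because the matrix in (A.2) does not depend on $\sigma$.

*Part (i).* Put $f_l(s)=1/[(1+\theta_ls)g(s)]$, $z_l=f_l(D)\varphi$ and $\hat v=g(D)^{-1}\varphi$. Then

$$\theta_l\dot z_l=\hat v-z_l=\frac{\theta_lD}{1+\theta_lD}\,\hat v .$$

For each fixed $\sigma$, apply (A.1) to $\hat v$, which has degree less than $m$. This gives

$$\varphi(t-\sigma)=\hat v(t)+\sum_lb_l(\sigma)\big(\hat v(t)-z_l(t)\big)$$

for all $t$ and all $\sigma\in[0,1]$. Setting $\sigma=\sigma(t)$ shows that $\hat v$ is the signal $v$ of (5).

*Part (ii).* Put $\pi_l=\mu_1+\theta_l$, $\bar c=(1+\eta)/\pi_1>1$ and $\zeta_l=1+\bar c\beta\pi_l$. Then $\zeta_1\le e^{(1+\eta)\beta}$. Choose $\beta_0>0$ so that $e^\beta\le\bar c$ and $\zeta_l\le\bar c$ for all $\beta\in[0,\beta_0]$ and all $l$. In particular, $e^{\beta\sigma}\le1+\bar c\beta\sigma$.

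Equation (A.2) with $q=1$ reads $\sigma+\sum_lb_l\theta_l=\mu_1$. Consequently,

$$e^{\beta t}v\le1+\bar c\beta\,\frac{\sigma+\sum_lb_l\pi_l}{1+\sum_lb_l}=1+\bar c\beta\mu_1 .$$

It follows that

$$e^{\beta t}(v-z_l)\le-\bar c\beta\theta_l\le-\zeta_l\beta\theta_l=e^{\beta t}\theta_l\dot z_l. \qquad∎$$

## Appendix B. Proof of Theorem 3

Norms in this appendix are Euclidean. Since $RF_0^{N-1}$ is bounded and analytic and has the same boundary norm as $H_N$,

$$\|H_N(s)\|\le\Gamma_Ne^{-(N-1)h\operatorname{Re}s},\qquad\operatorname{Re}s\ge0. \tag{B.1}$$

Exactness implies that $(G_N(s)-I)(sI-A)^{-1}$ has no pole in $\operatorname{Re}s\ge0$, because it is the Laplace transform of a function tending to zero.

Index the Jordan blocks at $s_0$ by $\alpha$, with sizes $m_\alpha$. Let $\chi_\alpha(s)$ be $(s-s_0)^{m_\alpha}(sI-A)^{-1}$ applied to the last vector of the corresponding Jordan chain. Each $\chi_\alpha$ is a polynomial, and the $\chi_\alpha(s_0)$ are linearly independent eigenvectors. For each fixed $N$,

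$$G_N(s)\chi_\alpha(s)=\chi_\alpha(s)+O\big((s-s_0)^{m_\alpha}\big). \tag{B.2}$$

*Part (a).* By (B.2), $\|G_N(s_0)\|\ge1$. Now apply (B.1).

In the remaining parts, $s=s_0+\delta$ with $\delta\downarrow0$.

*Part (b).* Suppose that $\limsup_N\Gamma_N^{1/N}\le1$. Let

$$\mathcal O=\operatorname{col}(R,RF,\dots,RF^{M-1}),\qquad W=\operatorname{range}\mathcal O,$$

evaluated at $s$, so that $\dim W\le M$. By the Cayley–Hamilton theorem, $\mathcal OF=\mathcal C\mathcal O$, where $\mathcal C$ is the block companion matrix of the characteristic polynomial of $F(s)$. Thus $W$ is invariant under $\mathcal C$, and $\|\mathcal C\|$ is bounded uniformly in $\delta$.

Since $\mathcal C^N\mathcal O=\operatorname{col}(H_{N+1},\dots,H_{N+M})$, (B.1) shows that every eigenvalue of $\mathcal C$ on $W$ has modulus at most $e^{-h\delta}$. Hence

$$\big|\det\big((I-\mathcal C)|_W\big)\big|\ge(1-e^{-h\delta})^M. \tag{B.3}$$

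The vectors

$$w_\alpha=e^{-hs}\mathcal OE\chi_\alpha=\operatorname{col}(G_1\chi_\alpha,\dots,G_M\chi_\alpha)$$

lie in $W$. By (B.2), they converge to linearly independent limits, and

$$(I-\mathcal C)w_\alpha=\operatorname{col}\big((G_j-G_{j+1})\chi_\alpha\big)_{j=1}^M=O(\delta^{m_\alpha}).$$

Complete them to a basis of $W$ by adding an orthonormal basis of the orthogonal complement of their span in $W$. The volume of this basis stays bounded away from zero. By Hadamard's inequality, the determinant in (B.3) is $O(\delta^{\sum_\alpha m_\alpha})=O(\delta^{\bar m})$. Comparing with (B.3) gives $M\ge\bar m$, a contradiction.

*Part (c).* Let $\chi$ belong to the block of size $m$. The transfer matrix from $x_0$ to $\psi_1-\psi_2$ is $(I-F)FE$. The argument for (B.2) therefore gives $(I-F)FE\chi=O(\delta^m)$.

Suppose that $\Gamma_N=o(N^{m-1})$. By (B.1), $G_N(s)\to0$ as $N\to\infty$ for each $\delta>0$. Telescoping yields

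$$G_2\chi=\sum_{N\ge2}(G_N-G_{N+1})\chi=e^{-hs}\sum_{N\ge1}H_N(I-F)FE\chi .$$

Hence

$$\|G_2\chi\|\le O(\delta^m)\sum_{N\ge1}\Gamma_Ne^{-(N-1)h\delta}=O(\delta^m)\,o(\delta^{-m})\to0 .$$

This contradicts $G_2(s_0)\chi(s_0)=\chi(s_0)\ne0$. ∎
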